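\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cloc}{c_{\mathrm{loc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{{\mathrm{var}}}
\newcommand{\cl}{{\mathrm{cl}}}

\title{Davis-Putnam Search with a Local Selection Rule Is\\
Exponential Above the Local Threshold of Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k\geq3$ and a density at which all local algorithms leave at least some
fixed positive fraction of the clauses of a random $k$-SAT formula violated.
Consider a Davis-Putnam procedure that scores variables and chooses values from
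bounded-radius neighborhoods (for instance from literal degrees), and breaks
ties by a fixed random order. We prove that it needs exponential time to find a
satisfying assignment, even with restarts, and that the exponent does not depend
on the radius. For large $k$ this holds at every density above
$4.92\cdot2^k\ln k/k$. The proof turns a local algorithm with a subexponentially
small chance of success into one that nearly succeeds with high probability.
\end{abstract}

\section{Introduction}

Random $k$-SAT has a density at which solutions cease to exist and, apparently,
a lower one at which they become hard to find. We work with the usual formula
$F=F(n,cn)$, which has $n$ variables and $m=\lfloor cn\rfloor$ clauses drawn
independently and uniformly from the $2^k\binom nk$ proper $k$-clauses.
The length $k\geq3$ and the density $c>0$ are fixed, and a.a.s.\ means with
probability tending to~1 as $n\to\infty$.

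The satisfiability threshold $c_k$ is $2^k\ln2-O(k)$~\cite{AP}. Its existence
was proved for large $k$ by Ding, Sly and Sun~\cite{DSS} and recently for all
$k$ by Carenini~\cite{Car}; see \cite{AV,Thr} for its value. For large $k$,
polynomial-time algorithms reach $(1-o(1))2^k\ln k/k$~\cite{CO}, and indeed the
reconstruction threshold~\cite{GSZ,WYYZ}.

For $k=3$ the classical lower bounds come from greedy heuristics, which set one
variable after another. Frieze and Suen~\cite{FS} reached $3.003$ by satisfying
a shortest clause. Hajiaghayi and Sorkin~\cite{HS}, and Kaporis, Kirousis and
Lalas~\cite{KKL}, reached $3.52$ by selecting a variable according to its numbers
of positive and negative appearances. Two ways forward are suggested
in~\cite{HS}. One is to let the selection rule see more parameters of a
variable's surroundings. The other is to use the rule inside a Davis-Putnam
backtracking procedure. This raises the question of how much the second can add
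to the first.

On unsatisfiable random formulas every Davis-Putnam procedure takes exponential
time~\cite{CS}. Less is known for satisfiable ones. Cocco and Monasson~\cite{CM}
gave a non-rigorous analysis. Achlioptas, Beame and Molloy~\cite{ABM1,ABM2} and
Achlioptas and Menchaca-Mendez~\cite{AM} proved exponential lower bounds below
$c_k$ for rules under which the reduced formula stays uniformly random given its
numbers of clauses of each length. Literal-degree rules do not have this
property. Alekhnovich, Hirsch and Itsykson~\cite{AHI} treat broad classes of
rules, but on specially constructed formulas. Finally, overlap-gap arguments give
limits for local algorithms and related classes, without backtracking: see
Gamarnik and Sudan~\cite{GS} for not-all-equal SAT, and Bresler and
Huang~\cite{BH} for $k$-SAT.

\section{Result, significance, and open problems}

We show that subexponential backtracking takes no bounded-radius rule beyond the
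densities at which local algorithms already satisfy almost every clause. The
terms used here are defined fully in Section~\ref{sec:alg}.

A \emph{local algorithm} sets all variables at once, each from its neighborhood
of some fixed radius and from random seeds placed there. Let $u(c)$ be the
infimum, over local algorithms of all radii, of the limiting number of violated
clauses divided by $n$. The \emph{local threshold} is
\[
 \cloc(k)=\sup\{c: u(c)=0\}.
\]

A \emph{local heuristic} gives each unset variable a score and a preferred value,
computed from its neighborhood of fixed radius under the current partial
assignment. The search branches on the variable of highest score, with ties
broken by a random order drawn in advance. A \emph{deviation} on a branch is a
node at which the preferred value is not taken. It is \emph{$T$-justified} if the
reduced formula that the preferred value would have given has a resolution
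refutation of length at most~$T$.

\begin{theorem}\label{thm:main}
Let $k\geq3$ and suppose $u(c)>0$, as holds for all $c>\cloc(k)$. There is
$\gamma=\gamma(k,c)>0$ such that, for every local heuristic, $F$ a.a.s.\ has the
following property. With probability at least $1-e^{-\gamma n}$ over the
heuristic's seeds, every branch ending in a satisfying assignment has more than
$\gamma n$ deviations that are not $2^{\gamma n}$-justified.
\end{theorem}

\begin{corollary}\label{cor:dp}
With $k$, $c$ and $\gamma$ as in Theorem~\ref{thm:main}, the Davis-Putnam
procedure with any local heuristic and any restart policy a.a.s.\ finds no
satisfying assignment within $2^{\gamma n/2}$ steps. If $k$ is sufficiently
large, this applies to every $c\geq4.92\cdot2^k\ln k/k$.
\end{corollary}

For MAX $k$-SAT we obtain a sharp change from linear to exponential cost, at
every density.

\begin{theorem}\label{thm:max}
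Let $k\geq3$, $c>0$ and $\eta>0$.
\begin{enumerate}
\item[(a)] Some local heuristic, running in linear time and never deviating,
a.a.s.\ violates at most $(u(c)+\eta)n$ clauses.
\item[(b)] There is $\gamma=\gamma(k,c,\eta)>0$ such that, for every local
heuristic, $F$ a.a.s.\ has the following property. With probability at least
$1-e^{-\gamma n}$ over the seeds, every branch violating at most $(u(c)-\eta)n$
clauses has more than $\gamma n$ deviations.
\end{enumerate}
\end{theorem}

Local heuristics include the unit-clause and pure-literal rules, the 1-, 2- and
4-parameter degree rules discussed in~\cite{HS}, the MOMS and Jeroslow-Wang
rules, and decimation guided by a fixed number of rounds of belief or survey
propagation. For the particular rules they treat, \cite{ABM1,ABM2,AM} give
explicit densities which can be lower than ours. To our knowledge, no
exponential bound on satisfiable random $k$-SAT was known for literal-degree
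rules in general.

Theorem~\ref{thm:main} says nothing about the order in which the tree is
searched. It therefore also covers backjumping, limited discrepancy
search~\cite{HG}, and clause learning when the learned clauses serve only to
close branches. Read in the other direction, it is a positive result. If some
local heuristic with subexponential backtracking solves random $k$-SAT at
density~$c$, then for every $\eps>0$ another one, with no backtracking, satisfies
all but $\eps n$ clauses in linear time.

Several things are not proved here. Below $\cloc$ we obtain only nearly
satisfying assignments, and it would be good to remove the last $\eps n$
violations. We do not compute $\cloc(k)$, nor show that $\cloc(3)<c_3$. Our
definition excludes ties redrawn at every node, rules of unbounded radius such
as survey propagation run to convergence, and solvers in which learned clauses
or conflict counts drive the selection. The last of these seems the most
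interesting case.

\section{Algorithms}\label{sec:alg}

The factor graph of $F$ has a vertex for each variable and each clause, and a
signed edge for each appearance. Write $B_r(v)$ for the ball of radius $r$ about
$v$, and $F|_\tau$ for $F$ reduced by a partial assignment~$\tau$. Each vertex
has an independent uniform \emph{seed} in $[0,1]$, from which all its random
choices are made. Functions of a ball are always measurable, invariant under
isomorphism, and independent of~$n$. We take all radii to be at least~1.

\paragraph{Local algorithms.}
A local algorithm of radius $r$ sets each variable $x$ by a function of $B_r(x)$
and its seeds. The factor graph converges locally to the tree in which each
variable lies in a Poisson$(kc)$ number of further clauses. So the number of
violated clauses, divided by $n$, converges in probability to $c$ times the
probability that the algorithm violates a root clause of this tree, and $u(c)$ is
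the infimum of these limits. The function $u$ is nondecreasing, because a
variable can use its seed to imagine extra clauses with their subtrees.

\paragraph{Local heuristics.}
Each vertex draws an independent label from a fixed distribution on a finite set,
and each variable $x$ draws a uniform $U_x\in[0,1]$. A \emph{selection rule}
computes a real score and a preferred value for each unset variable $x$ from
$B_r(x)$, its labels, and the partial assignment on it. The \emph{key} of $x$ is
the pair (score, $U_x$). Keys are ordered lexicographically, and the variable of
largest key is selected. (By the symmetry of $F$, breaking ties by variable index
gives a run with the same distribution.)

A local heuristic consists of finitely many selection rules and a constant bound
on the number of times the rule in use may change along a branch. The
\emph{schedule} of changes is arbitrary, and may depend on the whole formula and
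on the seeds. A \emph{branch} is obtained by following some schedule and giving
each selected variable either value, until all variables are set. Unit clauses
and pure literals are handled by giving them the highest scores. The Davis-Putnam
procedure explores branches depth first, preferred value first, and backtracks
when a clause is violated. A restart draws new seeds.

\paragraph{Greedy processes.}
The proof uses a more general notion. In a \emph{greedy process} each vertex has
a state in a finite set, and the initial states are independent and identically
distributed. A rule looks at $B_r(x)$ and its states, and either declares the
variable $x$ idle or gives it a score and a proposed new state. At each step the
non-idle variable of largest key \emph{moves} to its proposed state. As before,
the rule is taken from a finite list and may change a bounded number of times.
We require that no variable ever moves more than some constant number $q$ of
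times. When all variables are idle, each takes a truth value determined by its
state.

Call an assignment \emph{$\eta$-good} if it violates at most $(u(c)-\eta)n$
clauses.

\begin{proposition}\label{prop:local}
For each $\eta>0$ there is $\gamma_0=\gamma_0(k,c,\eta)\in(0,1/2)$ such that, for
every local algorithm, $F$ is a.a.s.\ such that the output is $\eta$-good with
probability at most $e^{-\gamma_0n}$.
\end{proposition}

\begin{proposition}\label{prop:greedy}
For each $\eta>0$ and every greedy process, $F$ is a.a.s.\ such that the
probability that some schedule gives an $\eta$-good output is at most
$e^{-\gamma_0n/2}$.
\end{proposition}

Concentration inequalities give bounds like Proposition~\ref{prop:local} with a
rate that vanishes as the radius grows. We need one rate for all radii, because
we will choose the radius after the rate.

A \emph{chain of length $L$} in a formula is a sequence of literals
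$\ell_0,\dots,\ell_L$ on distinct variables such that each
$\bar\ell_{i-1}\vee\ell_i$ is a clause. The following algorithm retraces a
successful branch of a given heuristic without backtracking. It keeps the
heuristic's partial assignment $\rho$ and a larger one, $\tau$, of values that it
has already worked out. A few variables carry a \emph{hint}, which is a truth
value.

{\small
\begin{tabbing}
123\=123\=123\=123\=\kill
{\bf Algorithm B}\\
{\bf begin}\\
1\>{\bf while} some variable is unset in $\rho$\\
2\>\>{\bf if} $F|_\tau$ has a unit clause, set its literal True in $\tau$\\
3\>\>{\bf else if} some literal $\ell$ starts a chain of length $L$ in $F|_\tau$\\
4\>\>\>set its variable in $\tau$ by its hint or, if it has none, so that $\ell$ is False\\
5\>\>{\bf else} let $x$ be the variable that the heuristic selects at $\rho$\\
6\>\>\>if $x$ is unset in $\tau$, set it by its hint or, if it has none, to its preferred value\\
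7\>\>\>copy the value of $x$ from $\tau$ to $\rho$\\
{\bf end}
\end{tabbing}}

In lines 2 and 3 we take the eligible variable with the largest $U_x$, and its
positive literal if both literals qualify. With independent random hints,
Algorithm~B is a greedy process with $q=2$: rescale the heuristic's scores
monotonically into $(0,1)$, and give lines 2 and 4 the scores 3 and~2.

\section{Analysis}

In this section we deduce the theorems from Proposition~\ref{prop:greedy}.
Section~\ref{sec:replay} reduces that proposition to
Proposition~\ref{prop:local}, which is proved in Section~\ref{sec:conv}.

We use three standard facts. For fixed $s$, $j$ and $\xi>0$, a.a.s.:
\begin{enumerate}
\item[(F1)] $\sum_v|B_s(v)|^j=O(n)$;
\item[(F2)] only $o(n)$ of the balls $B_s(v)$ contain a cycle;
\item[(F3)] for some $\alpha=\alpha(k,c,\xi)>0$, every set $W$ of at most
$\alpha n$ vertices spans at most $(1+\xi)|W|$ edges.
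\end{enumerate}
Let $X$ be a multiset of at most $\xi n$ vertices in which each $v$ has
multiplicity $O(|B_s(v)|)$. By (F1) and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
 \sum_{v\in X}|B_s(v)|^j=O(\sqrt\xi\,n),
\end{equation}
with a constant that does not depend on $\xi$.

\begin{lemma}\label{lem:rare}
Given $s$ and $\xi>0$, for every sufficiently large $\Delta$ there is $p>0$ such
that $F$ a.a.s.\ has the following property. For each variable $x$ let $E_x$ be
an event determined by the seeds in $B_s(x)$, of probability at most $p$ whenever
$|B_{2s}(x)|\leq\Delta$. Then with probability at least $1-e^{-n}$, at most
$\xi n$ of these events occur.
\end{lemma}

\begin{proof}
By (F1), at most $\xi n/2$ variables have $|B_{2s}(x)|>\Delta$. Greedy coloring
splits the others into $\Delta$ classes, within each of which the balls $B_s(x)$
are disjoint and so the events are independent. The probability that some class
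has at least $\xi n/(2\Delta)$ occurrences is at most
$\Delta2^np^{\xi n/(2\Delta)}$.
\end{proof}

The next lemma says that once lines 2 and 4 of Algorithm~B have nothing to do,
short resolution proofs can determine almost no further value. The count of pure
literals along paths follows Achlioptas, Beame and Molloy~\cite{ABM1}. We also
use the theorem of Ben-Sasson and Wigderson~\cite{BW}: if a formula has at most
$n$ variables and clauses of length at most $k$, and every resolution refutation
of it contains a clause of length at least $w\geq k$, then every refutation has
length $\exp(\Omega((w-k)^2/n))$.

\begin{lemma}\label{lem:res}
For each $L\geq1$ there is $\beta=\beta(k,c,L)>0$ such that a.a.s.\ the following
holds for all $\tau$. Suppose that $G=F|_\tau$ is satisfiable and has no unit
clause and no chain of length~$L$. Let $\ell$ be a literal on an unset variable
$x$ such that $B_{40L}(x)$ is a tree. Then $G|_\ell$ has no resolution refutation
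of length at most $2^{\beta n}$.
\end{lemma}

\begin{proof}
Let $\xi=1/(24(k+1)L)$. By (F3) there is $\alpha>0$ such that the factor graph of
any set $S$ of $h\leq\alpha n$ clauses of $G$ satisfies
$\sum_v(\deg v-2)\leq2\xi(k+1)h$. Let $g$ be the number of variables that are
pure in $S$, that is, appear in it with just one sign.

Call a vertex of this graph \emph{plain} if it is a 2-clause, or a variable with
exactly one appearance of each sign. Every vertex of degree~1 is a pure variable,
so the vertices of degree at least~3 have total degree at most
$3(g+2\xi(k+1)h)$. The remaining non-plain vertices are pure variables of degree
at most~2. Hence the non-plain vertices have total degree $D\leq5g+h/(4L)$.

The plain vertices form at most $D/2$ paths, together with cycles that are whole
components. Since $G$ has no chain of length $L$, each path has at most $L+1$
clauses and each cycle at most~$L$. If $h_0$ clauses lie on the cycles, then
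$h-h_0\leq D+(L+1)D/2\leq2LD$, and so
\begin{equation}\label{eq:pure}
 h\leq20Lg+2h_0 .
\end{equation}
By (F2), $h_0=o(n)$.

For a clause $C$ in a refutation of $G|_\ell$, let $\mu(C)$ be the least size of
a set $S\subseteq G$ such that $S$ and $\ell$ together imply~$C$. In such a
minimal set, every pure variable other than $x$ appears in $C$, since otherwise
the clauses containing it could be dropped.

Suppose that the empty clause has $\mu\leq\alpha n$. As $G$ is satisfiable, the
minimal set $S$ is connected and contains $x$. It has $g\leq1$. Either it is a
plain cycle or $h_0=0$, so in both cases it has at most $20L$ clauses. It then
lies in $B_{40L}(x)$ and is a tree. Root it at $x$, set $\ell$ True, and satisfy
each clause by one of its children. This is a contradiction.

Initial clauses have $\mu\leq1$, and $\mu$ is subadditive under resolution. So
every refutation contains a clause with $\alpha n/2<\mu\leq\alpha n$. By
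\eqref{eq:pure} this clause has length at least $\alpha n/(50L)$ for large $n$,
and the theorem of~\cite{BW} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=u(c)$, so that $\eta$-good means satisfying. Choose $L\geq3$ with
\begin{equation}\label{eq:L}
 (1-1/L)(2L)^{-3/L}\geq e^{-\gamma_0/4},
\end{equation}
and let $\gamma=\min\{\gamma_0/4,\,1/L,\,\beta\}$. These constants depend only on
$k$ and $c$.

Suppose that some branch ends in a satisfying assignment $\sigma$ and has at most
$\gamma n$ deviations that are not $2^{\gamma n}$-justified. Run Algorithm~B with
that branch's schedule. Whenever it is about to set a variable $x$ in $\tau$
contrary to $\sigma$, give $x$ the hint $\sigma(x)$. A hint is read only when its
variable is set in $\tau$, so giving these hints in advance produces the same
run. In that run $\tau$ agrees with $\sigma$ and $\rho$ follows the branch. We
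count the hints, much as one counts unforced variables in the coding lemma
of~\cite{PPZ}.

Line~2 never needs a hint. If line~4 needs one, then $\ell$ is set True, and
line~2 sets the other $L$ variables of the chain before anything else happens.
This occurs at most $n/L$ times.

If line~6 needs a hint, the branch deviates at $x$. Let $\ell$ be the preferred
literal, and suppose that the deviation is justified. Since $\tau$ extends $\rho$
and leaves $x$ unset, the refutation of $(F|_\rho)|_\ell$ restricts to one of
$(F|_\tau)|_\ell$ that is no longer. By Lemma~\ref{lem:res}, $B_{40L}(x)$
contains a cycle. So by (F2), line~6 needs at most $\gamma n+o(n)$ hints.

There are thus at most $3n/L$ hints in all. Now give each variable independently,
with probability $1/L$, a uniformly random hint. By \eqref{eq:L}, we get exactly
the required hints with probability at least $e^{-\gamma_0n/4}$. Applying
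Proposition~\ref{prop:greedy} to Algorithm~B shows that such a branch exists with
probability at most $e^{\gamma_0n/4}e^{-\gamma_0n/2}\leq e^{-\gamma n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
The procedure deviates only after exhausting the subtree of the preferred value,
and an exhausted subtree with $T$ nodes gives a resolution refutation of length
$O(T)$. So all deviations made within $2^{\gamma n/2}$ steps are
$2^{\gamma n}$-justified. Apply Theorem~\ref{thm:main} and a union bound over the
at most $2^{\gamma n/2}$ runs.

Bresler and Huang~\cite{BH} prove that for $\kappa>\kappa^*\approx4.911$ and
sufficiently large $k$, there is $\nu>0$ such that at density $\kappa2^k\ln k/k$
every local algorithm, of any radius, a.a.s.\ violates at least a fraction $\nu$
of the clauses. Thus $u>0$ at that density, and hence at all higher ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
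For (a), take a local algorithm within $\eta/2$ of $u(c)$. At an arbitrarily small
further loss it may ignore large balls and read finitely many bits of each seed,
so that it is given by a finite table. Use these bits as labels, its outputs as
preferred values, and a constant score. The result does not depend on the order
of the variables, and can be computed in linear time.

For (b), repeat the proof of Theorem~\ref{thm:main} with the given $\eta$,
deleting lines 2--4 of Algorithm~B and using one hint for each deviation.
\end{proof}

\section{Replaying a greedy process}\label{sec:replay}

A greedy process is not a local algorithm, because one move can set off an
avalanche of any length. We show that a local algorithm can nevertheless replay
it with a little advice. A \emph{decoder} is a local algorithm that also reads a
binary string, possibly empty, at each vertex.

\begin{lemma}\label{lem:replay}
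Fix a greedy process and $\eps>0$. There is a finite family of decoders such that
$F$ a.a.s.\ has the following property. With probability $1-O(e^{-n})$ over the
seeds, for every schedule there are strings of total length at most $\eps n$ from
which one of the decoders computes the final states.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Let each vertex independently guess its string, choosing $w$ with probability
$(1-\eps)(\eps/2)^{|w|}$. This makes each decoder a local algorithm. All guesses
are right with probability at least $(1-\eps)^{n+m}(\eps/2)^{\eps n}$, which
exceeds $e^{-\gamma_0n/3}$ for small~$\eps$. By Proposition~\ref{prop:local}, the
probability to be bounded is $O(e^{-n})+O(e^{\gamma_0n/3}e^{-\gamma_0n})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
We choose a large $L\geq r$ (unrelated to the chain length above), then a large
$M$, and put $\xi=(ML)^{-2}$. In the counts below, implied constants may depend
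on $k$, $c$ and the process, but not on $L$ or $M$.

\smallskip\noindent\emph{Bins.}
Take $\Delta$ and $p$ from Lemma~\ref{lem:rare} with $s=2L$. Divide $[0,1]$ into
$N\geq\Delta/p$ equal intervals $I_j$. Call a variable $x$ \emph{crowded} if
$|B_{4L}(x)|>\Delta$, or if another variable $y$ within distance $2L$ has $U_y$
in the same interval as $U_x$. With probability at least $1-(N+1)e^{-n}$, at most
$\xi n$ variables are crowded and each interval contains at most $\xi n$ of the
$U_x$. Assume this.

Balls with at most $\Delta$ vertices give only finitely many scores $z$. The sets
$\{z\}\times I_j$, and the gaps left by these scores, divide all possible keys
into finitely many ordered \emph{bins}. Only crowded variables can have keys in a
gap. Hence a bin never holds more than $\xi n$ keys, and an uncrowded variable
never shares a bin with another variable within distance~$2L$.

\smallskip\noindent\emph{Phases.}
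Cut the run into at most $M$ \emph{stretches} of $O(n/M)$ consecutive moves, each
using a single rule. The \emph{level} of a move is the lowest bin containing its
key or the key of an earlier move in its stretch. A \emph{phase} is a maximal
sequence of moves in one stretch with the same level. It is \emph{complete}
unless it is the last of its stretch. The number of phases is at most a constant
$J$, which we take to be at least $L$. The family has one decoder for each
possible list of the phases' stretches, rules and levels.

Consider a phase of level $b$. At its start no key is above bin $b$, all its
moves have keys in bin $b$ or above, and if it is complete then at its end all
keys are below bin~$b$. A variable is \emph{called} if its key at the start of
the phase is in bin $b$. A move is a \emph{source} if no earlier move of the phase
is within distance $r$ of it. The key of a source has not changed during the
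phase, so its variable is called.

Let $W$ be the union of the balls $B_{2r}(x)$ about the moves of the phase; we
refer to $B_{2r}(x)$ as the ball of a move at $x$. In a complete phase, every
called variable has a move within distance $r$, and so lies in~$W$. A vertex $v$
lies in $W$ in at most $q|B_{2r}(v)|$ phases, so $\sum|W|=O(n)$ over all phases.
Also $|W|=O(n/\sqrt M)$ by \eqref{eq:cs}. Using (F3), choose $M$ so large that
each subset of $W$ spans at most $1+1/L$ times as many edges as it has vertices.

The decoder treats the phases in order, so it knows all states at the start of
the current one.

\smallskip\noindent\emph{Small avalanches.}
A component of the graph induced on $W$ is \emph{simple} if the phase is complete
and the component has at most $L$ vertices and exactly one called variable. That
variable can replay the component with no advice. It makes its own move. It then
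repeatedly moves the variable of largest key among those within distance $r$ of
the moves made so far, as long as this key is in bin $b$ or above.

The keys it computes are correct, because a move affecting one of them lies in
the same component. Each move of the component after the first is a non-source,
so it is among the candidates, and it has the largest key. After the last move
these keys do not change for the rest of the phase. They are therefore below bin
$b$, and the replay stops at the right time.

Let $W'$ be the union of the other components. We claim that, summed over phases,
$W'$ contains $O(n/L)$ called variables. Incomplete phases contribute at most
$M\xi n$. Crowded variables contribute $O(\sqrt\xi\,n)$, by \eqref{eq:cs}. Any
other such variable has no second called variable within distance $2L$, so its
component has more than $L$ vertices. At least $L$ vertices of $W'$ are then
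within distance $L$ of it, and these sets are disjoint within a phase. This
proves the claim.

\smallskip\noindent\emph{Regions.}
Build a rooted spanning forest of $W'$ by going through its moves in order. For a
move at $x$, add the vertices of $B_{2r}(x)$ not yet present, in order of distance
from~$x$. If $x$ is new it becomes a root. Each other new vertex takes as its
parent a neighbor closer to~$x$. Roots are variables of sources, so they are
called. The number of edges of $W'$ outside the forest is at most $|W'|/L$ plus
the number of roots.

Remove at most $|W'|/L$ vertices so that the forest falls into trees of at most
$L$ vertices. These trees, and the removed vertices as singletons, are the
\emph{regions}. Each has a \emph{top} vertex, the one nearest its root, and the
regions themselves form a rooted forest. A vertex of $W'$ is \emph{special} if it
is called, was removed, or is an end of a non-forest edge. Over all phases there
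are $O(n/L)$ special vertices. Every edge between two regions has a special end,
and every top is special or has a special parent.

\smallskip\noindent\emph{Scripts.}
At the top of each region $R$ we store a \emph{script}. It allows the top to
replay, in order, all moves of the phase whose balls meet $R$. During the replay,
let $R'$ be the part of $R$ covered by the balls of the moves replayed so far.
The top keeps track of $R'$ and of the current states on it.

Call a move at $x$ \emph{ordinary} if it is not a source and
$B_{2r}(x)\subseteq R$. Such a move needs no advice. Indeed some earlier move is
within distance $r$ of $x$, so $B_r(x)\subseteq R'$. The top knows the current
key of every variable $y$ with $B_r(y)\subseteq R'$, and $x$ has the largest of
these keys.

For each other move, at $x$ say, the script has an entry. It gives the number of
ordinary moves since the previous entry (at most $qL$), the location of $x$, its
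new state, and the set $B_{2r}(x)\cap R$. Such a move is within distance $2r$ of
a special vertex $v$.

To describe the location, start at a vertex of $B_{2r}(x)\cap R$. Pass to the
parent as long as the current vertex was added by this move and is not the top.
The walk stays in $B_{2r}(x)\cap R$, and ends at a vertex $z$ that is the top or
lies in $R'$. We name $z$ among at most $L+1$ choices, and then $x$ within
$B_{2r}(z)$, ordering vertices by their seeds. The entry thus takes
$O(\log L+|B_{6r}(v)|)$ bits.

The script ends with the number of remaining ordinary moves and a pointer to each
child region. A pointer names a vertex of $R$, one of its neighbors $w$, and one
of the at most $q|B_{2r}(w)|$ scripts stored at $w$. When a script has been
replayed, those it points to are started.

\smallskip\noindent\emph{Timing.}
Each called variable in $W'$ gets a \emph{note} saying which script, if any, to
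start on this call. The scripts of root regions are started in this way. For a
complete phase the note identifies the call by its rank among the variable's
calls in complete phases, which is at most $q|B_{2r}(v)|$ for the variable~$v$.
For an incomplete phase it gives the number of the stretch. A called variable
with no note for the call replays a simple component if the phase is complete,
and otherwise does nothing.

The forest of regions may be deep. So we choose a residue class of depths modulo
$J$ containing at most a fraction $1/J$ of the regions, and write the phase
number on their scripts. These scripts start by themselves in that phase. Every
script is now reached through at most $J$ pointers, so each phase, and hence the
whole run, is replayed within a bounded radius. On faulty advice the decoder
stops at this radius and gives an arbitrary answer.

\smallskip\noindent\emph{Length of the advice.}
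Charge each entry, script ending, pointer and note to a special vertex within
distance~$2r$. In one phase a special vertex $v$ is charged
$O(|B_{6r}(v)|^2)$ items, each of $O(\log L+|B_{6r}(v)|)$ bits, apart from stretch
and phase numbers. By \eqref{eq:cs} these cost $O(n\log L/\sqrt L)$ bits in all.
Stretch numbers cost $O(M\xi n\log M)$, and phase numbers $O(n\log J/J)$. Making
the encoding self-delimiting costs a constant factor. The total is below $\eps n$
when $L$ is large.
\end{proof}

\section{Local algorithms}\label{sec:conv}

It remains to prove Proposition~\ref{prop:local}. We regard a local algorithm as
a conversation along the edges. If it has a not too small chance of an
exceptionally good run, then the messages in that run have nearly the statistics
of a genuine conversation on the tree. We then build a conversation that has
those statistics exactly on each edge, so that the small discrepancies cannot
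spread.

Fix a local algorithm $A$ of radius $r$, and small $\xi,\gamma_0>0$. In this
section implied constants depend only on $k$ and~$c$.

\paragraph{A finite conversation.}
Take $\Delta$ and $p$ from Lemma~\ref{lem:rare} with $s=r$, with $\Delta$ so
large that a.a.s.\ at most $\xi n$ edges meet variables of degree above $\Delta$.
Split each such variable into copies of degree~1. There are finitely many balls
with at most $\Delta$ vertices. So we can round the seeds to finitely many bits,
and choose an output function of the rounded seeds that differs from $A$ with
probability at most $p$ on each of these balls. On other balls let it output
False.

Number the edges at each vertex in random order, calling the positions
\emph{ports}. The \emph{shape} of a variable is the list of signs at its ports;
all clauses have the same shape. Variables speak in odd rounds and clauses in
even rounds, sending one message on each edge. By passing on what it has heard,
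each vertex learns its depth-$r$ neighborhood, unfolded into a tree. Each
variable then computes its output, and in the last round tells each of its
clauses whether its literal there is True. A clause is \emph{unhappy} if every
answer is no.

By Lemma~\ref{lem:rare}, (F2) and \eqref{eq:cs}, except with probability $e^{-n}$
the number of unhappy clauses exceeds the number violated by $A$ by
$O(\sqrt\xi\,n)$ at most. Take $\xi$ so small that this excess is at most
$\eta n/2$.

If all $km$ literals are drawn independently, then given the shapes, the variable
ports are matched to the clause ports uniformly at random. Our formula is this
model conditioned on an event of probability bounded away from~0. The frequencies
of the shapes converge in probability to a limiting law. By Markov's inequality
it therefore suffices to prove the following.

\medskip\noindent\emph{Claim.} Suppose that $\xi$ and $\gamma_0$ are small enough
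in terms of $k,c,\eta$. For each $n$, fix any rounded seeds and any shapes whose
frequencies tend to the limiting law. Then for large $n$, a uniform matching
leaves at most $(u(c)-\eta/2)n$ clauses unhappy with probability at most
$e^{-2\gamma_0n}$.

\paragraph{Counting.}
The \emph{transcript} of an edge is the sequence of messages sent along it. The
\emph{view} of a vertex consists of its initial data (shape and rounded seed) and
the transcripts at its ports. There are finitely many possible views. For a given
matching let $P_\va$ and $P_\cl$ be the empirical distributions of the views of
the $n'$ variables (after splitting) and the $m$ clauses. Either one determines
the empirical distribution $P$ of transcripts. For a partial transcript $h$ write
$P(h)$ for the probability of that prefix, and put $K(y\mid h)=P(hy)/P(h)$ for a
next message~$y$. Define $K$ arbitrarily when $P(h)=0$.

An \emph{ideal partner} on an edge draws each of its messages from $K$, given the
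transcript so far and independently of everything else. Let $Q_\va$ be the law of
the view of a variable that has initial data distributed as under $P_\va$,
follows the conversation's instructions, and has an ideal partner at each port.
Define $Q_\cl$ likewise. Write $H(P)$ for entropy, $D$ for relative entropy, and
$H_\va$, $H_\cl$ for the conditional entropies of a view given its initial data
under $P_\va$, $P_\cl$. Given the initial data, the $Q$-probability of a view is
the product of $K$ over its incoming messages. Every message is incoming at
exactly one vertex, so
\begin{equation}\label{eq:ent}
 n'D(P_\va\|Q_\va)+mD(P_\cl\|Q_\cl)=kmH(P)-n'H_\va-mH_\cl .
\end{equation}

There are at most $\exp(n'H_\va+mH_\cl)$ ways to give the vertices views with
prescribed empirical distributions that agree with their initial data. For each,
the probability that the matching joins only ports with equal transcripts is the
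reciprocal of a multinomial coefficient, which is at most a polynomial in $n$
times $\exp(-kmH(P))$. Thus, up to a polynomial factor, a pair $(P_\va,P_\cl)$ has
probability at most the exponential of minus \eqref{eq:ent}. This is the familiar
count of Bowen~\cite{Bow} and of Bordenave and Caputo~\cite{BC}.

There are only polynomially many pairs. So if the Claim fails, then for infinitely
many $n$ there is a pair with at most $(u(c)-\eta/2)n$ unhappy clauses for which
\eqref{eq:ent} is at most $3\gamma_0n$. Divide by $n$ and pass to a convergent
subsequence. The right side of \eqref{eq:ent} is continuous, and the identity also
holds for the limit. From now on the same letters denote the limiting
distributions. Their shapes have the limiting law, and
\begin{equation}\label{eq:lim}
 D(P_\va\|Q_\va)+D(P_\cl\|Q_\cl)=O(\gamma_0),\qquad
 c\,P_\cl(\text{unhappy})\leq u(c)-\eta/2 .
\end{equation}

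\paragraph{Filters.}
We now define a new local algorithm. Each vertex numbers its ports at random,
draws a rounded seed from its conditional law under $P_\va$ or $P_\cl$ given its
shape, and runs a \emph{core} that follows the old instructions. Between the core
and each edge sits a \emph{filter}. The core sees an inner transcript, and the
neighbor sees an outer one.

Fix one kind of vertex, variable or clause. Consider a vertex of that kind reached
along a random edge, so that its shape is biased by its degree and one uniformly
random port is distinguished. Let $Q$ be the law of the transcript at that port
when, given the shape, the view follows $Q_\va$ or $Q_\cl$. Had we used $P_\va$ or
$P_\cl$, the law would be $P$. So $P$ is absolutely continuous with respect
to~$Q$. By \eqref{eq:lim} and Pinsker's inequality, the two laws of views are at
total variation distance $O(\gamma_0^{1/2})$. The degrees have second moment
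$O(1)$ and mean bounded below, so Cauchy-Schwarz gives
\[
 d:=d_{\mathrm{TV}}(P,Q)=O(\gamma_0^{1/4}).
\]
For $Q(h)>0$, let $a(h)$ be the minimum of $P(h')/Q(h')$ over all prefixes $h'$ of
$h$, including the empty one and $h$ itself. Put $a(h)=0$ otherwise. Incoming
messages have the conditional law $K$ under both $P$ and $Q$, so $a$ changes only
when the vertex speaks.

Each filter draws a uniform $\theta\in[0,1]$. It is \emph{alive} as long as
$\theta<a(h)$, where $h$ is the inner transcript, including any message that the
core has just produced. While alive, it passes messages unchanged in both
directions. Once dead, it acts as an ideal partner toward the core. Toward the
neighbor it then extends the outer transcript $h$ by a message $y$ chosen with
probability proportional to
\begin{equation}\label{eq:rest}
 P(hy)-a(hy)Q(hy)\geq0 .
\end{equation}

\begin{lemma}\label{lem:filter}
Suppose that the vertex has an ideal partner on every edge. Then its core behaves
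as if it had ideal partners, the outer transcript at the distinguished port has
law exactly $P$, and the filter there dies with probability at most $2\sqrt d$.
\end{lemma}

\begin{proof}
Whether or not the filters are alive, the messages reaching the core are drawn
independently from $K$ given the inner transcripts. This proves the first
statement, and shows that the core's view is independent of the numbers~$\theta$.
Hence the probability that the distinguished filter is alive with transcript $h$
is $a(h)Q(h)$.

Suppose inductively that the outer transcript equals $h$ with probability $P(h)$.
An incoming message preserves this. In a round in which the vertex speaks, the
probability that the outer transcript was $h$ and that the filter is now dead is
$P(h)-\sum_ya(hy)Q(hy)$. This is the sum of \eqref{eq:rest} over $y$. So dead
filters contribute exactly \eqref{eq:rest} to the probability of $hy$, live ones
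contribute $a(hy)Q(hy)$, and the total is $P(hy)$.

Finally, let $h_t$ be the inner transcript after $t$ rounds. Under $Q$ the ratio
$\Lambda_t=P(h_t)/Q(h_t)$ is a martingale, so $(1-\Lambda_t)_+$ is a submartingale
with final mean $d$. The filter dies with probability
$\mathbb E\max_t(1-\Lambda_t)_+$. By Doob's inequality this maximum exceeds
$\sqrt d$ with probability at most $\sqrt d$, and it never exceeds~1.
\end{proof}

\paragraph{Conclusion.}
Run the new algorithm on the limiting tree of the split formula. One side of an
edge consists of a vertex reached along that edge and of independent sides
attached to its other ports. We claim that, averaged over its subtree and seeds,
each side acts as an ideal partner on all transcripts of positive
$P$-probability.

Suppose this holds through round $t-1$. What a side says through round $t$ depends
on its attached sides only through round $t-1$, so we may replace them by ideal
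partners. By Lemma~\ref{lem:filter}, its transcript with an ideal partner then has
law $P$ through round $t$. Hence its next message, given the transcript, has law
$K$. This conditional law is the same for any partner that uses only the
transcript and independent randomness, which completes the induction.

It follows that the core of a root clause has view law $Q_\cl$, and that each of
the $2k$ filters on its edges dies with probability $O(\gamma_0^{1/8})$. Let each
unsplit variable output the value computed by its core, and each split one False.
The root clause is satisfied if its core is not unhappy, none of these filters
dies, and none of its variables was split. By \eqref{eq:lim} and the definition
of~$u$,
\[
 u(c)\leq u(c)-\eta/2+O(\gamma_0^{1/8})+\xi .
\]
This is false when $\xi$ and $\gamma_0$ are small in terms of $k$, $c$ and $\eta$
alone. The Claim follows, and with it Proposition~\ref{prop:local}.\qed

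\end{document}
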